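\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\ur}{\mathbf{u}}
\newcommand{\MV}{\mathrm{MV}}

\title{A Chebyshev--Jackson comb SVDsolver for computing many singular triplets with few stored vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CJ-FEAST SVDsolver of Jia and Zhang computes the $n_{sv}$ singular triplets of an $m\times n$ matrix with the singular values in a given interval, and it needs a subspace of dimension at least $n_{sv}$. Cutting the interval into $J$ slices saves storage but multiplies the number of matrix-vector products by about $J$. We show that this factor can be replaced by $\log J$. The slices are grouped into interlaced combs, which are separated by Chebyshev--Jackson series of square waves in a depth-first order. Suppose that the slices have width $\pi/K$ in the Chebyshev angle and that each of them, together with a margin, contains at most $p$ singular values. Then our solver stores $O(p\log(2J))$ vectors and uses $O(pK\log(2J)\log\frac{nK}{\epsilon\delta})$ products. For a matrix of norm at most one and an interval to the right of $2\epsilon$, it delivers with probability at least $1-\delta$ all the desired triplets, with residuals and global loss of orthogonality at most $\epsilon$, in floating-point arithmetic of logarithmic word length. For evenly distributed singular values, the storage falls from $n_{sv}$ vectors to $O(\log n_{sv})$. We also study methods that deliver $N$ \emph{exact} eigenvectors with distinct eigenvalues by products and linear combinations of $s$ stored vectors. The least number of products is $\Theta(N^{s/(s-1)})$ for fixed $s\ge2$ and $\Theta(N\log N/\log s)$ for $(\log_2N)^2\le s\le N/2$.
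\end{abstract}

\section{Introduction}

Many applications require a large number of singular triplets of a matrix that is too large to be factorized. We consider the partial singular value decomposition (SVD) problem of \cite{JZ}: for $A\in\mathbb{R}^{m\times n}$ with $m\ge n$ and an interval $[a,b]$, find the $n_{sv}$ triplets $(\sigma,u,v)$, counting multiplicities, such that
\[
Av=\sigma u,\qquad A^Tu=\sigma v,\qquad \|u\|=\|v\|=1,\qquad \sigma\in[a,b].
\]
Our concern is the case that $n_{sv}$ vectors do not fit into memory. The triplets must then be \emph{delivered} a few at a time. A delivered triplet may be used or written out, but the solver never reads it again. Work is measured in matrix-vector products (MVs) with $A$ or $A^T$.

The FEAST eigensolver \cite{Polizzi,TP} is subspace iteration with an approximate spectral projector. Jia and Zhang \cite{JZ} construct the projector by the Chebyshev--Jackson (CJ) series of a step function. They prove that the series takes its values in $[0,1]$, bound its pointwise error, and obtain the CJ-FEAST SVDsolver. Its subspace dimension must be at least $n_{sv}$, and \cite[Section 6.2]{JZ} shows experimentally that the iteration stagnates otherwise. The later CJ-based solvers \cite{JZA,JL} and other polynomial filtering methods \cite{Pieper,EVSL,Xu} also work in a subspace that holds all the desired vectors of the interval being treated.

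The usual remedy is spectrum slicing \cite{EVSL}. With polynomial filters it is expensive, because a slice that is $J$ times narrower needs a degree that is $J$ times higher. For a flat spectral density, one slice costs as many MVs as the whole interval \cite[Section 2.4]{Pieper}, so that $J$ slices cost $J$ times as many. A single Chebyshev recurrence can serve many slices, as in filter diagonalization \cite{MT}. This gives the eigenvalues with little storage, but each vector that is accumulated during the recurrence occupies memory. One may also recompute the FEAST basis instead of storing it, but a dense projected problem of order $n_{sv}$ remains. In complexity theory, Liu, Nguyen and Yang \cite{LNY} deliver the whole eigendecomposition or SVD of an $n\times n$ matrix in nearly linear space. They need no assumption on the spectrum, and they use $\widetilde O(n^3(\nnz(A)+n))$ bit operations.

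This leads to the question of the present paper: \emph{how many additional MVs does it really cost to store far fewer than $n_{sv}$ vectors?} We show that a logarithmic factor suffices. The reason is that the accuracy of the CJ series at a point depends on the distance to the nearest jump of the step function, and not on the number of jumps. Separating the even slices from the odd ones therefore costs no more than isolating one slice. Within either group the slices are twice as far apart, so that the next separation needs half the degree. Every level of the resulting binary tree has at most the same cost, and a depth-first traversal stores at most one block per level.

Our main results are Theorems \ref{thm:cost} and \ref{thm:main}. They assume that each of the $J$ slices, of width $\pi/K$ in the Chebyshev angle and enlarged by a margin, contains at most $p$ singular values. No gap between individual singular values or at the ends of the interval is needed. The resulting CJ-comb SVDsolver stores $O(p\log(2J))$ vectors and uses $O(pK\log(2J)\log\frac{nK}{\epsilon\delta})$ MVs, where $\epsilon\le a/2$ is the tolerance for $\|A\|\le1$ and $\delta$ is the failure probability. The analysis includes rounding errors. The delivered vectors are orthonormal to within $\epsilon$, although vectors from different slices are never orthogonalized against each other. As an application, a sparse Anderson matrix with fixed disorder can be completely diagonalized with high probability in $\widetilde O(n^2)$ operations and $\widetilde O(n)$ storage. The first bound is the size of the output and the second is the size of one eigenvector, up to logarithmic factors.

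We then ask whether logarithms have to occur. For exact eigenvectors, and for methods that form new vectors only by products and linear combinations, we prove lower bounds that hold for every matrix. For $N$ eigenvectors with distinct eigenvalues and $s$ stored vectors, they are attained up to constants when $s$ is fixed and when $(\log_2N)^2\le s\le N/2$. The known MV lower bounds, such as \cite{BN,DEM}, apply to more general algorithms but do not restrict the storage, and so they cannot exceed $n$. Ours are superlinear in $N$.

Several ingredients have close precedents. Trees of comb filters underlie Bruun's FFT \cite{Bruun} and the fast filter bank \cite{LF}. Kitaev's phase estimation \cite{Kitaev} locates an angle from its dyadic multiples, and Ben-Or and Eldar \cite{BE} use related oscillating filters in a dense eigensolver. The tradeoff in Section \ref{sec:lower} resembles Griewank's checkpointing law \cite{Griewank}, and one of our proofs adapts the information transfer argument of P\u{a}tra\c{s}cu and Demaine \cite{PD}. To our knowledge, the storage and MV bounds for singular vectors and eigenvectors obtained here are new. The paper is theoretical: the constants are not optimized, and we report no numerical experiments.

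The rest of the paper is arranged as follows. Section \ref{sec:prelim} fixes the setting and recalls some known results. Section \ref{sec:series} treats the CJ series of comb step functions. In Section \ref{sec:solver} we propose the solver and count its cost, and in Section \ref{sec:conv} we establish its accuracy. Section \ref{sec:lower} is devoted to the tradeoff for exact eigenvectors, and Section \ref{sec:end} concludes the paper.

We write $\|\cdot\|$ for the 2-norm, $X^+$ for the pseudoinverse and $\nnz(X)$ for the number of nonzero entries. The distance between two subspaces of equal dimension is the sine of their largest principal angle. The notation $\widetilde O$ hides powers of logarithms.

\section{Preliminaries and the cost of slicing}\label{sec:prelim}

We scale $A$ so that $\|A\|\le1$; any upper bound for the norm will do. Let $0<a<b\le1$ and
\[
B=2A^TA-I,\qquad \lambda_i=2\sigma_i^2-1=\cos\theta_i,\quad \theta_i\in[0,\pi],\quad i=1,\dots,n.
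\]
The $\lambda_i$ are the eigenvalues of $B$, and a product with $B$ costs two MVs. The desired angles are those in $[\beta,\alpha]$, where $\alpha=\arccos(2a^2-1)$ and $\beta=\arccos(2b^2-1)$.

By Bernstein's inequality, a polynomial in $\cos\theta$ with values in $[0,1]$ that falls from $\frac34$ to $\frac14$ within an angle $\Delta$ has degree $d\ge1/\Delta$. Consider filters that do so within the width of their own interval. One CJ-FEAST iteration uses $2d$ MVs per vector to apply the filter. Hence one iteration on $[\beta,\alpha]$, and one iteration on each of $J$ equal slices of it, cost at least
\begin{equation}\label{eq:base}
\frac{2n_{sv}}{\alpha-\beta}\qquad\text{and}\qquad J\cdot\frac{2n_{sv}}{\alpha-\beta}
\end{equation}
MVs, respectively. We aim at the storage of the second scheme with nearly the MVs of the first.

Let $K=2^L$ with $L\ge1$, and put
\[
h=\frac{\pi}{K},\qquad \mu_j=\Bigl(j+\frac12\Bigr)h,\qquad
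\mathcal J=\Bigl\{j:\ 0\le j<K,\ \dist(\mu_j,[\beta,\alpha])\le\frac{2h}{3}\Bigr\}.
\]
The point $\mu_j$ is the center of the slice $[jh,(j+1)h]$. The set $\mathcal J$ consists of $J\le(\alpha-\beta)/h+3$ consecutive integers. In place of the condition $p\ge n_{sv}$ of \cite{JZ}, we require of the block size $p\le n$ that
\begin{equation}\label{eq:H}
\#\Bigl\{i:\ |\theta_i-\mu_j|<\frac{4h}{3}\Bigr\}\le p\qquad\text{for all } j\in\mathcal J.
\end{equation}
If no singular value has multiplicity greater than $p$, then \eqref{eq:H} holds for all sufficiently large $K$.

Rounding errors are described by one parameter $\ur$. For matrices with at most $p$ columns we assume the following.
\begin{itemize}
\item[(R1)] A product $AX$ or $BX$ has error at most $\ur\|X\|$, and a product $XY$ or $X^TY$ has error at most $\ur\|X\|\|Y\|$. A linear combination of $X$ and $Y$ with coefficients of modulus at most four has error at most $\ur(\|X\|+\|Y\|)$, including the errors in the coefficients. The random data are rounded with error at most $\ur$.
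\item[(R2)] The QR factorization, the symmetric eigendecomposition and the SVD of $X$ are backward stable. That is, the computed orthonormal factors are within $\ur$ of the factors of an exact decomposition of $X+E$, where $\|E\|\le\ur\|X\|$ and $E$ is symmetric in the second case. The computed eigenvalues or singular values are those of $X+E$.
\end{itemize}
For an explicitly stored matrix and the standard dense algorithms, these assumptions hold with $\ur$ equal to the machine precision times a fixed polynomial in $m$ and in the degrees of the filters \cite{GVL,Higham}.

We will use two known results. The first consists of the direct rotation and the $\sin\Theta$ theorem of Davis and Kahan \cite{DK}, combined with Weyl's inequality.

\begin{lemma}\label{lem:DK}
{\rm(i)} If two subspaces of equal dimension have distance $\zeta$, then an orthogonal matrix $O$ with $\|O-I\|\le\sqrt2\zeta$ maps the first onto the second.

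{\rm(ii)} Let $Z$ and $Z'$ be symmetric, let $Z'$ have no eigenvalue in $(-\gamma,\gamma)$, and let $\|Z-Z'\|<\gamma$. Then the invariant subspaces of $Z$ and $Z'$ associated with their negative eigenvalues have the same dimension, and their distance is at most $\|Z-Z'\|/\gamma$.
\end{lemma}

The second is the generalized Minami estimate; see \cite{CGK}. It is needed only for Corollary \ref{cor:anderson}.

\begin{lemma}\label{lem:minami}
Let $B_0\in\mathbb{R}^{n\times n}$ be symmetric, and let $D$ be diagonal with independent entries whose densities are bounded by $\varrho$. The probability that $B_0+D$ has at least $q$ eigenvalues in a given interval of length $t$ is at most $(\pi\varrho nt)^q/q!$.
\end{lemma}

\section{The Chebyshev--Jackson series expansion of comb step functions}\label{sec:series}

Let $g:[0,\pi]\to[0,1]$ be piecewise constant, and extend it to an even function with period $2\pi$. Its CJ series of degree $d\ge1$ is
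\[
\psi(x)=\frac{c_0}{2}+\sum_{i=1}^d\rho_{i,d}\,c_iT_i(x),\qquad
c_i=\frac2\pi\int_0^\pi g(\tau)\cos(i\tau)\,d\tau,
\]
where $T_i$ is the Chebyshev polynomial of the first kind and
\[
\rho_{i,d}=\frac{(d+2-i)\cos\frac{i\pi}{d+2}+\cot\frac{\pi}{d+2}\,\sin\frac{i\pi}{d+2}}{d+2}.
\]
The kernel $u_d(\tau)=\frac12+\sum_{i=1}^d\rho_{i,d}\cos(i\tau)$ is nonnegative, its integral over $[-\pi,\pi]$ is $\pi$, and
\begin{equation}\label{eq:conv}
\psi(\cos\theta)=\frac1\pi\int_{-\pi}^{\pi}g(\theta+\tau)u_d(\tau)\,d\tau;
\end{equation}
see \cite[Section 1.1.2]{Rivlin} and \cite[Section 3]{JZ}. The pointwise bound in \cite{JZ} uses the fourth moment of $u_d$ and has order $d^{-3}\Delta^{-4}$ at distance $\Delta$ from the jumps. We need a bound that is small as soon as $d\Delta$ is large, and so we apply the same argument to the second moment.

\begin{lemma}\label{lem:point}
We have $0\le\psi\le1$ on $[-1,1]$. If $\theta\in[0,\pi]$, $0<\Delta\le\pi$ and $g$ is constant on $[0,\pi]\cap(\theta-\Delta,\theta+\Delta)$, then
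\[
|\psi(\cos\theta)-g(\theta)|\le\frac{\sin^2\frac{\pi}{2d+4}}{\sin^2\frac\Delta2}.
\]
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{eq:conv}. The point $\theta'=\arccos(\cos(\theta+\tau))$ lies in $[0,\pi]$ and satisfies $|\theta'-\theta|\le|\tau|$. Hence $g(\theta+\tau)=g(\theta')=g(\theta)$ for $|\tau|<\Delta$, and the error is at most
\[
\frac1\pi\int_{\Delta\le|\tau|\le\pi}u_d(\tau)\,d\tau
\le\frac1\pi\int_{-\pi}^{\pi}\frac{1-\cos\tau}{1-\cos\Delta}\,u_d(\tau)\,d\tau
=\frac{1-\rho_{1,d}}{1-\cos\Delta}.
\]
It remains to note that $\rho_{1,d}=\cos\frac{\pi}{d+2}$.
\end{proof}

For $1\le\ell\le L$ and $j\in\mathbb{Z}$, define the frequency $f_\ell=K/2^\ell$ and the \emph{comb step function}
\[
g_{\ell,j}(\theta)=\frac{1+\sign\cos(f_\ell(\theta-\mu_j))}{2},\qquad\theta\in[0,\pi].
\]
Let $\psi_{\ell,j}$ be its CJ series of degree $d_\ell=24f_\ell$. The jumps of $g_{\ell,j}$ are at $t_0+\iota\pi/f_\ell$, $0\le\iota<f_\ell$, for some $t_0\in(0,\pi/f_\ell)$. Therefore
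\[
c_i=\pm\frac{2}{\pi i}\sum_{\iota=0}^{f_\ell-1}(-1)^\iota\sin\Bigl(i\Bigl(t_0+\frac{\iota\pi}{f_\ell}\Bigr)\Bigr),\qquad i\ge1,
\]
with the plus sign if $g_{\ell,j}(0)=1$. This is the imaginary part of a geometric sum. Each coefficient can thus be generated in $O(1)$ operations when it is needed, and none has to be stored.

Subspace iteration would raise $\psi_{\ell,j}$ to a power. We need to keep both the comb and its complement, and so we use instead the polynomial
\begin{equation}\label{eq:Hk}
H_k(t)=\frac12+\Bigl(t-\frac12\Bigr)\sum_{i=0}^kw_i\,\bigl(4t(1-t)\bigr)^i,\qquad w_i=4^{-i}\binom{2i}{i}\in(0,1],
\end{equation}
of degree $2k+1$, where $k\ge1$. It is the truncated binomial series of Bj\"orck and Bowie \cite{BB}, transplanted to $[0,1]$. Put
\[
\phi_{\ell,j}(x)=H_k(\psi_{\ell,j}(x)),\qquad \xi=4^{-k}.
\]

\begin{theorem}\label{thm:comb}
We have $0\le\phi_{\ell,j}\le1$ on $[-1,1]$ and
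\begin{equation}\label{eq:compl}
\phi_{\ell,j+2^\ell}=1-\phi_{\ell,j}.
\end{equation}
Moreover, for $\theta\in[0,\pi]$,
\begin{align}
\phi_{\ell,j}(\cos\theta)&\ge1-\xi &&\text{if } f_\ell|\theta-\mu_j|\le\tfrac{\pi}{3},\label{eq:pass}\\
\phi_{\ell,j}(\cos\theta)&\le\xi &&\text{if } \tfrac{2\pi}{3}\le f_\ell|\theta-\mu_j|\le\tfrac{4\pi}{3}.\label{eq:stop}
\end{align}
\end{theorem}

\begin{proof}
Clearly $H_k(1-t)=1-H_k(t)$. For $0\le t<\frac12$ and $y=4t(1-t)$ we have $\sum_{i\ge0}w_iy^i=(1-y)^{-1/2}=1/(1-2t)$, so that
\[
H_k(t)=\Bigl(\frac12-t\Bigr)\sum_{i>k}w_iy^i\in\Bigl[0,\frac12\Bigr].
\]
Thus $H_k$ maps $[0,1]$ into itself, and Lemma \ref{lem:point} gives the first assertion. If $0\le t\le\frac1{15}$, then $y<\frac14$ and $H_k(t)\le\xi$. By symmetry, $H_k(t)\ge1-\xi$ if $\frac{14}{15}\le t\le1$.

Since $f_\ell2^\ell h=\pi$, we have $g_{\ell,j+2^\ell}=1-g_{\ell,j}$. The CJ series is linear in $g$ and reproduces constants, which proves \eqref{eq:compl}.

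Under the conditions in \eqref{eq:pass} and \eqref{eq:stop}, $g_{\ell,j}$ equals one and zero, respectively, at all points of $[0,\pi]$ whose distance from $\theta$ is less than $\Delta=\pi/(6f_\ell)$. By concavity, $\sin(\Delta/2)\ge\sin(\pi/12)/f_\ell$. Hence Lemma \ref{lem:point} bounds the error of $\psi_{\ell,j}$ at $\cos\theta$ by
\[
\Bigl(\frac{\pi}{48\sin(\pi/12)}\Bigr)^2<0.064<\frac1{15}.
\]
This proves \eqref{eq:pass} and \eqref{eq:stop}.
\end{proof}

\section{The CJ-comb SVDsolver}\label{sec:solver}

\subsection{Approximate spectral projectors and their accuracy}

For $0\le j<K$, define
\[
\Psi_j=\prod_{\ell=1}^L\phi_{\ell,j},\qquad P_j=\Psi_j(B).
\]
Each factor passes about half of $[0,\pi]$, but the product passes only a neighborhood of slice $j$.

\begin{theorem}\label{thm:proj}
We have $0\le\Psi_j\le1$ on $[-1,1]$. For $\theta\in[0,\pi]$,
\[
\Psi_j(\cos\theta)\ge1-L\xi\ \text{ if }|\theta-\mu_j|\le\frac{2h}3,\qquad
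\Psi_j(\cos\theta)\le\xi\ \text{ if }|\theta-\mu_j|\ge\frac{4h}3.
\]
\end{theorem}

\begin{proof}
All the factors lie in $[0,1]$. Let $t=|\theta-\mu_j|\le\pi$. If $t\le2h/3$, then $f_\ell t\le f_1t\le\pi/3$ for every $\ell$, and \eqref{eq:pass} applies to all $L$ factors.

If $t\ge4h/3$, then $f_1t\ge2\pi/3$. Take the largest $\ell$ with $f_\ell t\ge2\pi/3$. If $\ell<L$, then $f_\ell t=2f_{\ell+1}t<4\pi/3$. If $\ell=L$, then $f_\ell t=t\le\pi$. In both cases \eqref{eq:stop} applies to this factor.
\end{proof}

\subsection{The algorithm and some details}

By \eqref{eq:compl}, $\phi_{\ell,j}$ depends only on $j$ modulo $2^{\ell+1}$. The factors of high degree are therefore shared by many slices. We organize them in two binary trees with the nodes $(\ell,r)$, where $1\le\ell\le L+1$ and $0\le r<2^\ell$. The children of $(\ell,r)$ are $(\ell+1,r)$ and $(\ell+1,r+2^\ell)$. A node is \emph{active} if $j\equiv r\pmod{2^\ell}$ for some $j\in\mathcal J$. The active leaves are precisely the $(L+1,j)$ with $j\in\mathcal J$.

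Neighboring filters overlap. To assign each singular value to exactly one leaf, we draw $\omega$ uniformly from $[0,\frac16]$ and use the cut points
\begin{equation}\label{eq:cuts}
\nu_0=2,\qquad \nu_j=\cos((j+\omega)h)\quad(0<j<K),\qquad \nu_K=-2.
\end{equation}
Leaf $j$ is responsible for the invariant subspace $\mathcal X_j$ of $B$ associated with the eigenvalues in $(\nu_{j+1},\nu_j)$. This is also the invariant subspace of
\[
M_j=(B-\nu_jI)(B-\nu_{j+1}I)
\]
associated with its negative eigenvalues. As in the folded spectrum method \cite{WZ}, the desired eigenvalues are now extreme ones. Projecting $M_j$ first thus avoids spurious Ritz values and any decision on numerical rank. After that we project $A$ onto a right subspace and its image, as in \cite{JZ}.

\begin{algorithm}[ht]
\caption{The CJ-comb SVDsolver}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $A$, $[a,b]$, the tolerance $\epsilon$, and the integers $K=2^L$, $p$ and $k$.
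\STATE Draw a standard Gaussian $G\in\mathbb{R}^{n\times p}$ and, independently, $\omega$. Set $Y^{(0)}=G/\|G\|_F$.
\STATE Push $(1,r,Y^{(0)})$ onto a stack for each active node $(1,r)$.
\WHILE{the stack is not empty}
\STATE Pop $(\ell,r,Y)$.
\IF{$\ell\le L$}
\STATE Compute $Y'=\phi_{\ell,r}(B)Y$.
\STATE Of $(\ell+1,r,Y')$ and $(\ell+1,r+2^\ell,Y-Y')$, push those whose nodes are active.
\ELSE
\STATE Compute the Householder QR factorization $Y=QR$ with $Q\in\mathbb{R}^{n\times p}$.
\STATE Form the symmetric matrix $Z=(BQ-\nu_rQ)^T(BQ-\nu_{r+1}Q)$, and compute a matrix $S$ of orthonormal eigenvectors for its negative eigenvalues.
\STATE Compute the thin SVD $A(QS)=\hat U_r\hat\Sigma_r\bar V^T$, and set $\hat V_r=QS\bar V$.
\STATE Deliver the triplets $(\hat\sigma,\hat u,\hat v)$ with $\hat\sigma\in[a-\epsilon,b+\epsilon]$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The procedure is given as Algorithm \ref{alg:main}. To compute $Y'$, let $P=\psi_{\ell,r}(B)$, which is applied by the three-term Chebyshev recurrence. Following \eqref{eq:Hk}, we generate $Y_0=Y$ and $Y_i=4P(I-P)Y_{i-1}$ for $1\le i\le k$, accumulate $\sum_iw_iY_i$, and multiply the sum by $P-\frac12I$. Adding $\frac12Y$ gives $Y'$. This takes $2k+1$ applications of $P$ and a fixed number of work blocks. By \eqref{eq:compl}, in exact arithmetic the block that reaches leaf $j$ is $P_jY^{(0)}$.

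\begin{theorem}\label{thm:cost}
Algorithm \ref{alg:main} stores at most $p(\log_2J+O(1))$ vectors of length at most $m$. It uses at most
\begin{equation}\label{eq:cost}
48(2k+1)\,pK(\log_2J+2)+3pJ
\end{equation}
MVs, and $O(kpKn\log(2J)+Jmp^2)$ further flops with the usual operation counts for dense factorizations.
\end{theorem}

\begin{proof}
Level $\ell\le L$ has at most $\min\{2^\ell,J\}$ active nodes, and each of them takes $(2k+1)pd_\ell$ products of $B$ with vectors. We have
\[
\sum_{\ell=1}^L\min\{2^\ell,J\}\,d_\ell=24K\sum_{\ell=1}^L\min\{1,J2^{-\ell}\}\le24K(\log_2J+2).
\]
Each such product costs two MVs and is accompanied by $O(n)$ flops. A leaf takes at most $3p$ MVs and $O(mp^2)$ flops.

Apart from its top, the stack contains at most one root and the siblings of nodes on the current path. A node on level $\ell$ has two active children only if two elements of $\mathcal J$ differ by a nonzero multiple of $2^\ell$, which requires $2^\ell<J$. Hence the stack holds at most $\log_2J+2$ blocks.
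\end{proof}

\begin{remark}
The interlacing is essential. If $\mathcal J$ were bisected into a left and a right half, the halves would touch. Every node would then need a degree of order $K$, and the total would be of order $KJ$ per vector, as in \eqref{eq:base}.
\end{remark}

\section{Convergence of the CJ-comb SVDsolver}\label{sec:conv}

We first show that the tree amplifies rounding errors at most polynomially. The property $0\le\psi\le1$ is decisive here, because it makes every stage a contraction.

\begin{lemma}\label{lem:round}
There is an absolute constant $C$ with the following property. If {\rm(R1)} holds and $Ck^2K^4\ur\le1$, then the computed block at leaf $j$ differs from $P_jY^{(0)}$ by at most $Ck^2K^4\ur$.
\end{lemma}

\begin{proof}
Consider one node and a block $X$ with $\|X\|=1$, and put $d=d_\ell\le12K$. The computed Chebyshev blocks satisfy $X_0=X$, $X_1=BX+E_1$ and $X_i=2BX_{i-1}-X_{i-2}+E_i$, where the $E_i$ are the local errors. As is well known,
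\[
X_i-T_i(B)X=\sum_{\iota=1}^iU_{i-\iota}(B)E_\iota,
\]
where the Chebyshev polynomials of the second kind satisfy $\|U_i(B)\|\le i+1$. By induction on $i\le d$, we obtain $\|E_i\|=O(\ur)$, $\|X_i-T_i(B)X\|=O(d^2\ur)$ and $\|X_i\|\le2$. Since $|\rho_{i,d}c_i|\le2$, the product $PX$ is computed with error $O(d^3\ur)$.

Now let $\|Y\|=1$. The eigenvalues of $P$ lie in $[0,1]$, so that $\|4P(I-P)\|\le1$. Consequently each $Y_i$ has error $O(kd^3\ur)$, and $Y'$ and $Y-Y'$ have errors $O(k^2d^3\ur)$. Finally, $\|Y^{(0)}\|\le1$ and $\|\phi_{\ell,j}(B)\|\le1$. The error after $L\le K$ levels is thus at most $(1+O(k^2K^3\ur))^L-1=O(k^2K^4\ur)$.
\end{proof}

The next lemma shows that a leaf finds exactly the right number of vectors, whatever else the range of $Q$ contains.

\begin{lemma}\label{lem:leaf}
Let $M$ be symmetric with $\|M\|\le6$ and with no eigenvalue in $(-\gamma,\gamma)$, where $0<\gamma\le1$. Let $\mathcal X$ be its invariant subspace associated with the negative eigenvalues. Suppose that $Q$ has orthonormal columns, that $Z$ is symmetric, and that for some $\zeta\le\gamma/20$,
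\[
\|(I-QQ^T)x\|\le\zeta\|x\|\quad\text{for all }x\in\mathcal X,\qquad\|Z-Q^TMQ\|\le\zeta.
\]
Then $Z$ has exactly $\dim\mathcal X$ negative eigenvalues. If $S$ consists of corresponding orthonormal eigenvectors, then $\dist(\spn\{QS\},\mathcal X)\le20\zeta/\gamma$.
\end{lemma}

\begin{proof}
The subspace $QQ^T\mathcal X$ has the same dimension as $\mathcal X$, and their distance is at most $\zeta$. Let $O$ map the former onto the latter as in Lemma \ref{lem:DK}(i), and put $Q'=OQ$. Then $\mathcal X\subset\spn\{Q'\}$ and $\|Q'-Q\|\le\sqrt2\zeta$.

The subspace $Q'^T\mathcal X$ is invariant under $Z'=Q'^TMQ'$, and the eigenvalues of $Z'$ on it are at most $-\gamma$. Its orthogonal complement is mapped by $Q'$ into $\mathcal X^\perp$, so that the other eigenvalues of $Z'$ are at least $\gamma$. Furthermore,
\[
\|Z-Z'\|\le\zeta+12\sqrt2\,\zeta\le18\zeta<\gamma.
\]
Lemma \ref{lem:DK}(ii) gives the number of negative eigenvalues and $\dist(\spn\{Q'S\},\mathcal X)\le18\zeta/\gamma$. Replacing $Q'$ by $Q$ adds at most $\sqrt2\zeta$ to the distance.
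\end{proof}

\begin{theorem}\label{thm:main}
Let $\|A\|\le1$, $0<\epsilon\le a/2$ and $0<\delta<1$, and suppose that \eqref{eq:H} holds. Let $k$ be the least integer with
\begin{equation}\label{eq:k}
4^k\ge10^{11}\,n^8K^4\epsilon^{-3}\delta^{-7}.
\end{equation}
Assume {\rm(R1)} and {\rm(R2)} with $\ur\le c\,4^{-k}k^{-2}K^{-4}$, where $c>0$ is a sufficiently small absolute constant. Then, with probability at least $1-\delta$, the triplets delivered by Algorithm \ref{alg:main} can be labeled by a subset of $\{1,\dots,n\}$ that contains every $i$ with $\sigma_i\in[a,b]$, in such a way that $|\hat\sigma_i-\sigma_i|\le\epsilon$. On the same event, the matrices $\hat U$, $\hat\Sigma$, $\hat V$ formed from all the delivered triplets satisfy
\begin{equation}\label{eq:main}
\max\bigl\{\|A\hat V-\hat U\hat\Sigma\|,\ \|A^T\hat U-\hat V\hat\Sigma\|,\ \|\hat U^T\hat U-I\|,\ \|\hat V^T\hat V-I\|\bigr\}\le\epsilon.
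\end{equation}
\end{theorem}

\begin{proof}
Put
\[
\tau=\frac{\delta}{36n},\qquad\gamma=\Bigl(\frac\tau K\Bigr)^4,\qquad\Gamma=16\Bigl(\frac n\delta\Bigr)^3,\qquad\zeta=4\Gamma\xi,\qquad\eta=\frac{\epsilon^3}{20n}.
\]
Since $120\cdot16\cdot36^4\cdot20<10^{11}$, condition \eqref{eq:k} implies $30\zeta/\gamma\le\eta$. It also implies $L\xi\le\frac12$.

\emph{The random events.} For each $i$, the set of $\omega\in[0,\frac16]$ for which $\theta_i/h-\omega$ is within $\tau$ of an integer has measure at most $2\tau$. Except with probability $12n\tau=\delta/3$, all the $\theta_i$ are therefore at distance at least $\tau h$ from all the points $(j+\omega)h$. For $t,t'\in[0,\pi]$ we have
\[
|\cos t-\cos t'|\ge2\sin^2\frac{t-t'}2\ge\frac{2(t-t')^2}{\pi^2}.
\]
Hence $|\lambda_i-\nu_j|\ge(\tau/K)^2$ for all $i$ and $j$, and no $M_j$ has an eigenvalue in $(-\gamma,\gamma)$. Also $\|M_j\|\le6$, since $K\ge2$. The $\mathcal X_j$, $0\le j<K$, form an orthogonal decomposition of $\mathbb{R}^n$. By \eqref{eq:cuts}, the angles belonging to $\mathcal X_j$ satisfy $|\theta_i-\mu_j|\le2h/3$. In particular, every desired singular value belongs to some $\mathcal X_j$ with $j\in\mathcal J$.

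For $j\in\mathcal J$, let $W_j$ consist of orthonormal eigenvectors of $B$ for the angles with $|\theta_i-\mu_j|<4h/3$. By \eqref{eq:H}, $W_j^TG$ is a standard Gaussian matrix with $p$ columns and at most $p$ rows. The distance of a row from the span of the other rows is at least the modulus of a standard normal variable, so it is less than $\delta/(9n)$ with probability at most $\delta/(9n)$. Each index $i$ occurs for at most three $j$, and so there are at most $3n$ rows in all. The reciprocals of these distances are the column norms of $(W_j^TG)^+$. Except with probability $\delta/3$, every $W_j^TG$ thus has full row rank and $\|(W_j^TG)^+\|\le9n\sqrt p/\delta$. By Markov's inequality, $\|G\|_F^2\le3np/\delta$ except with probability $\delta/3$. We exclude the three exceptional events from now on. Then
\[
\|(W_j^TY^{(0)})^+\|\le9\sqrt3\,p\,(n/\delta)^{3/2}\le\Gamma,\qquad j\in\mathcal J.
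\]

\emph{One leaf.} Fix $j\in\mathcal J$. Let $Q$, $S$, $\bar V$ and $\hat U_j$ denote the exactly orthonormal factors provided by (R2), and put $\hat V_j=QS\bar V$. The computed matrices differ from these by $O(\ur)$. If $c$ is small enough, then Lemma \ref{lem:round}, (R1) and (R2) give three facts. First, $\spn\{Q\}$ contains the range of $P_jY^{(0)}+F$ for some $F$ with $\|F\|\le\xi$. Second, $S$ belongs to the negative eigenvalues of a symmetric $Z$ with $\|Z-Q^TM_jQ\|\le\zeta$. Third, $\|A\hat V_j-\hat U_j\hat\Sigma_j\|\le\eta$.

Let $x\in\mathcal X_j$ be a unit vector. By Theorem \ref{thm:proj}, $x=P_jx'$ for some $x'\in\mathcal X_j\subset\spn\{W_j\}$ with $\|x'\|\le2$. The vector $y=(W_j^TY^{(0)})^+W_j^Tx'$ satisfies $\|y\|\le2\Gamma$ and $W_jW_j^TY^{(0)}y=x'$. Therefore
\[
(P_jY^{(0)}+F)y-x=P_j(I-W_jW_j^T)Y^{(0)}y+Fy.
\]
Theorem \ref{thm:proj} gives $\|P_j(I-W_jW_j^T)\|\le\xi$, so that the right-hand side has norm at most $4\Gamma\xi=\zeta$. Hence Lemma \ref{lem:leaf} applies. Together with Lemma \ref{lem:DK}(i), it yields an orthonormal basis $X_j$ of $\mathcal X_j$ such that
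\begin{equation}\label{eq:Xj}
\|\hat V_j-X_j\|\le\frac{30\zeta}{\gamma}\le\eta,\qquad AX_j=\hat U_j\hat\Sigma_j+E_j,\quad\|E_j\|\le2\eta.
\end{equation}
The singular values of $AX_j$ are exactly the $\sigma_i$ belonging to $\mathcal X_j$. By Weyl's inequality they match the diagonal entries of $\hat\Sigma_j$ to within $2\eta\le\epsilon$. This gives the labeling and shows that all the desired singular values are delivered.

\emph{Residuals and orthogonality.} By \eqref{eq:Xj}, $\|X_j^TA^TAX_j-\hat\Sigma_j^2\|\le4\eta+4\eta^2\le6\eta$. Since $\mathcal X_j$ is invariant under $A^TA$, this means that $\|A^TAX_j-X_j\hat\Sigma_j^2\|\le6\eta$. Let $(\hat\sigma,\hat u,\hat v)$ be a delivered triplet, so that $\epsilon\le\hat\sigma\le2$. Let $x$ and $e$ be the corresponding columns of $X_j$ and $E_j$. From $\hat\sigma A^T\hat u=A^TAx-A^Te$ we obtain
\[
\|A^T\hat u-\hat\sigma\hat v\|\le\frac{8\eta}{\hat\sigma}+\hat\sigma\eta\le\frac{10\eta}{\epsilon},
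\]
and we already know that $\|A\hat v-\hat\sigma\hat u\|\le\eta$.

The vectors from one leaf are orthonormal. If a second triplet, marked by primes, comes from a different leaf, then $x^Tx'=(Ax)^T(Ax')=0$. Hence
\[
|\hat v^T\hat v'|\le2\eta,\qquad
|\hat u^T\hat u'|=\frac{|(Ax-e)^T(Ax'-e')|}{\hat\sigma\hat\sigma'}\le\frac{6\eta}{\epsilon^2}.
\]
There are at most $n$ triplets, so that each norm in \eqref{eq:main} is at most $10n\eta/\epsilon^2=\epsilon/2$. Passing from the exactly orthonormal factors to the computed ones adds $O(n\ur)\le\epsilon/2$.
\end{proof}

\begin{remark}
By \eqref{eq:k}, $k=O(\log\frac{nK}{\epsilon\delta})$, and a word length of $O(\log\frac{mK}{\epsilon\delta})$ bits suffices. The count \eqref{eq:cost} becomes $O(pK\log(2J)\log\frac{nK}{\epsilon\delta})$. The constants in \eqref{eq:cost} and the exponents in \eqref{eq:k} are large. The theorem therefore establishes an asymptotic gain and does not predict the behavior in double precision.
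\end{remark}

We now compare the cost with \eqref{eq:base} when the local density of the angles is at most a constant multiple of their mean density, up to clusters of size $p_0$.

\begin{corollary}\label{cor:even}
Let $C_0\ge1$, and let $p_0$ be an integer with $1\le p_0\le n_{sv}/2$. Consider the interval with the same center as $[\beta,\alpha]$ and twice its length. Suppose that each subinterval of it, of length $t$, contains at most $p_0+C_0n_{sv}t/(\alpha-\beta)$ of the $\theta_i$. Then $p$ and $K$ can be chosen so that \eqref{eq:H} holds and, with $k$ as in \eqref{eq:k}, Algorithm \ref{alg:main} uses
\[
O\Bigl(p_0\log\frac{n_{sv}}{p_0}\Bigr)\text{ stored vectors}\quad\text{and}\quad
O\Bigl(\frac{n_{sv}}{\alpha-\beta}\,\log\frac{n_{sv}}{p_0}\,\log\frac{n}{(\alpha-\beta)\epsilon\delta}\Bigr)\text{ MVs}.
\]
The implied constants depend only on $C_0$.
\end{corollary}

\begin{proof}
Put $\varrho=C_0n_{sv}/(\alpha-\beta)$ and $p=2p_0$. Let $K$ be the power of two in $[9\varrho/p_0,18\varrho/p_0)$. Then $K>2$ and $2h<(\alpha-\beta)/2$, so that the windows in \eqref{eq:H} lie in the doubled interval. Each of them contains at most $p_0+8\pi\varrho/(3K)\le p$ angles. Moreover, $pK\le36\varrho$ and $J\le6C_0n_{sv}/p_0+3$. The bounds follow from Theorem \ref{thm:cost}.
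\end{proof}

The last logarithm in the MV count plays the role of the number of iterations. Thus the factor $J$ in \eqref{eq:base} has been replaced by $\log J$. For bounded $p_0$, only $O(\log n_{sv})$ vectors are stored.

The solver is easily adapted to the eigenvalue problem of any symmetric $B$ with $\|B\|\le1$. One replaces the SVD at a leaf by the eigendecomposition $(QS)^TB(QS)=\bar V\hat\Lambda_r\bar V^T$. In the following application, condition \eqref{eq:H} need not be assumed.

\begin{corollary}\label{cor:anderson}
Let $B_0\in\mathbb{R}^{n\times n}$ be symmetric with $\|B_0\|\le\frac12$, and let $\kappa,\epsilon,\delta\in(0,\frac12]$. Let $B=B_0+D$, where $D$ is diagonal with independent entries uniformly distributed on $[-\kappa,\kappa]$. Put $\mathcal L=\log\frac{n}{\kappa\epsilon\delta}$. With probability at least $1-2\delta$, the adapted solver delivers $n$ approximate eigenpairs such that
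\[
\|B\hat V-\hat V\hat\Lambda\|\le\epsilon,\qquad\|\hat V^T\hat V-I\|\le\epsilon.
\]
It stores $O(\mathcal L^2)$ vectors and performs $O(\kappa^{-1}n(\nnz(B_0)+n)\mathcal L^3)$ flops on words of $O(\mathcal L)$ bits.
\end{corollary}

\begin{proof}
Let $K$ be the least power of two with $K\ge14n/\kappa$, and put $p=\min\{n,\lceil\log_2(K/\delta)\rceil\}$. Take $\mathcal J=\{0,\dots,K-1\}$ and deliver all the computed pairs. A window in \eqref{eq:H} corresponds to an eigenvalue interval of length at most $t=8\pi/(3K)$, and $\pi nt/(2\kappa)\le1$. If $p<n$, then Lemma \ref{lem:minami} shows that \eqref{eq:H} fails with probability at most $K/(p+1)!\le K2^{-p}\le\delta$. If $p=n$, it cannot fail.

The proof of Theorem \ref{thm:main} gives $\|\hat V_j-X_j\|\le\eta$ without change, and now $\|\hat V_j^TB\hat V_j-\hat\Lambda_j\|\le\eta$. Hence
\[
\|BX_j-X_j\hat\Lambda_j\|=\|X_j^TBX_j-\hat\Lambda_j\|\le3\eta,\qquad\|B\hat V_j-\hat V_j\hat\Lambda_j\|\le6\eta.
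\]
The global bounds follow as before. Theorem \ref{thm:cost} gives the cost, since $k$, $p$ and $\log J$ are $O(\mathcal L)$.
\end{proof}

For the Anderson model on any graph of bounded degree with fixed $\kappa$, this is $\widetilde O(n^2)$ work and $\widetilde O(n)$ storage. One may also add $D$ on purpose, as is done in \cite{LNY}. With $\kappa=\epsilon$ we obtain an eigendecomposition of an \emph{arbitrary} $B_0$ as above, with residual at most $3\epsilon$, in $\widetilde O(n)$ space and $\widetilde O(\epsilon^{-1}n(\nnz(B_0)+n))$ bit operations. Up to logarithmic factors in time and space, this improves the bound of \cite{LNY} by the factor $\epsilon n^2$ when $\epsilon>n^{-2}$. Their bound is better for smaller $\epsilon$.

\section{The tradeoff between storage and MVs for exact eigenvectors}\label{sec:lower}

In this section $B$ is any real square matrix, the arithmetic is exact, and we count products with $B$. An \emph{$s$-vector process of length $T$} consists of subspaces $\mathcal R_0,\dots,\mathcal R_T$ of dimension at most $s$ and vectors $z_t\in\mathcal R_{t-1}$ such that
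\[
\mathcal R_t\subset\mathcal R_{t-1}+\spn\{Bz_t\},\qquad t=1,\dots,T.
\]
It \emph{delivers} every vector that lies in some $\mathcal R_t$. For given linearly independent real eigenvectors $v_1,\dots,v_N$ of $B$, let $\MV_s$ be the least length of an $s$-vector process that delivers all of them.

This covers every method that holds at most $s$ vectors and, after its start, forms new vectors only by products with $B$ and linear combinations. Indeed, take for $\mathcal R_t$ the span of the vectors held just after the $t$th product. The starting vectors and all the scalars may be chosen with full knowledge of $B$. The model does not allow new vectors to be drawn during the run.

For $t\le t'$, define
\[
\mathcal S(t,t')=\mathcal R_t+\spn\{Bz_{t+1},\dots,Bz_{t'}\}.
\]
By induction this space contains $\mathcal R_t,\dots,\mathcal R_{t'}$. Consequently,
\begin{equation}\label{eq:S}
\dim\mathcal S(t,t')\le s+t'-t,\qquad\mathcal S(t,t'')=\mathcal S(t,t')+\mathcal S(t',t'')\quad(t\le t'\le t'').
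\end{equation}
We call $t'>t$ \emph{critical for $t$} if $\mathcal S(t,t')$ contains an eigenvector of $B$ that is not in $\mathcal S(t,t'-1)$. The key fact is that eigenvectors enter these spaces in at most $s$ batches.

\begin{lemma}\label{lem:crit}
At most $s$ times are critical for a given $t$. If $\mathcal R_t$ contains an eigenvector, then at most $s-1$ are.
\end{lemma}

\begin{proof}
For a subspace $\mathcal S$, put $\partial\mathcal S=\dim(\mathcal S+B\mathcal S)-\dim\mathcal S\ge0$. Then $\partial\mathcal R_t\le s$, and $\partial\mathcal R_t\le s-1$ if $\mathcal R_t$ contains an eigenvector.

Let $\mathcal S=\mathcal S(t,t'-1)$ and $\mathcal S'=\mathcal S(t,t')$, and suppose that $\mathcal S'\ne\mathcal S$. Since $z_{t'}\in\mathcal S$, we have $\mathcal S'\subset\mathcal S+B\mathcal S$ and $\dim\mathcal S'=\dim\mathcal S+1$. For any $w\in\mathcal S'\setminus\mathcal S$,
\[
\mathcal S'+B\mathcal S'=\mathcal S+B\mathcal S+\spn\{Bw\}.
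\]
Hence $\partial\mathcal S'\le\partial\mathcal S$. If $w$ can be chosen as an eigenvector, then $Bw\in\mathcal S'\subset\mathcal S+B\mathcal S$ and $\partial\mathcal S'=\partial\mathcal S-1$. Thus $\partial\mathcal S(t,t')$ never increases with $t'$, and it drops at each critical time.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $2\le s\le N$. For every integer $R\ge s+2$,
\begin{equation}\label{eq:low1}
\MV_s\ge\frac{s}{s+1}\Bigl(1-\frac{s+1}{R}\Bigr)N\Bigl\lfloor\log_R\frac Ns\Bigr\rfloor.
\end{equation}
Furthermore,
\begin{equation}\label{eq:low2}
\MV_s\ge\frac N2\Bigl(\Bigl(\frac{N}{2s+2}\Bigr)^{1/(s-1)}-1\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Take a process of length $T$ that delivers the $v_i$. Label them so that $v_i\in\mathcal R_{t_i}$, where $0=t_0\le t_1\le\dots\le t_N\le T$.

To prove \eqref{eq:low1}, put $q=\lfloor\log_R(N/s)\rfloor$ and $N'=R^q\lfloor N/R^q\rfloor$. Since $\lfloor N/R^q\rfloor\ge s$, we have $N'\ge sR^q$ and $N'\ge\frac{s}{s+1}N$. For $e=0,\dots,q$, cut $\{1,\dots,N'\}$ into $R^e$ consecutive groups of equal size. To a group $\{i+1,\dots,i'\}$ assign the space $\mathcal S(t_i,t_{i'})$, which contains $v_{i+1},\dots,v_{i'}$. Let $D_e$ be the sum of the dimensions of these $R^e$ spaces. By \eqref{eq:S},
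\begin{equation}\label{eq:D}
D_0\ge N',\qquad D_q\le sR^q+T\le N'+T.
\end{equation}

Consider a group on level $e<q$, and let $\tau_0\le\dots\le\tau_R$ be the times that delimit its $R$ subgroups. By \eqref{eq:S} and the dimension formula,
\[
\sum_{r=1}^R\dim\mathcal S(\tau_{r-1},\tau_r)=\dim\mathcal S(\tau_0,\tau_R)+\sum_{r=2}^R\dim\bigl(\mathcal S(\tau_0,\tau_{r-1})\cap\mathcal S(\tau_{r-1},\tau_r)\bigr).
\]
By Lemma \ref{lem:crit}, for at least $R-1-s$ of the indices $r\ge2$ the interval $(\tau_{r-1},\tau_r]$ contains no time that is critical for $\tau_0$. For such an $r$, the $N'/R^{e+1}$ eigenvectors of subgroup $r$ already lie in $\mathcal S(\tau_0,\tau_{r-1})$, and hence in the intersection above. Summing over the groups gives
\[
D_{e+1}\ge D_e+\Bigl(1-\frac{s+1}{R}\Bigr)N'.
\]
Together with \eqref{eq:D}, this yields $T\ge q(1-\frac{s+1}{R})N'$ and proves \eqref{eq:low1}.

To prove \eqref{eq:low2}, we may assume that $N>2s+2$, so that $\chi=2T/N>0$. Choose $i\in\{1,\dots,N\}$ that maximizes $t_i-\chi i$. Then $T-\chi i\ge t_1-\chi\ge-\chi$, and therefore
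\[
i\le\frac N2+1,\qquad t_{i+\iota}-t_i\le\chi\iota\quad(0\le\iota\le N-i).
\]
Let $\tau_0=t_i$, let $\tau_1<\tau_2<\cdots$ be the times that are critical for $t_i$, and put $n_e=\dim\mathcal S(t_i,\tau_e)$. We have $n_0\le s$.

Suppose that $n_e<N-i$. Then one of $v_{i+1},\dots,v_{i+n_e+1}$ is not in $\mathcal S(t_i,\tau_e)$. Hence $\tau_{e+1}$ exists and $\tau_{e+1}\le t_{i+n_e+1}\le t_i+\chi(n_e+1)$. By \eqref{eq:S}, $n_{e+1}\le s+\chi(n_e+1)$. By induction, $n_e+1\le(s+1)(1+\chi)^e$ up to and including the first $e$ with $n_e\ge N-i$. Since $v_i\in\mathcal R_{t_i}$, Lemma \ref{lem:crit} shows that this $e$ is at most $s-1$. Thus
\[
\frac N2\le N-i+1\le(s+1)(1+\chi)^{s-1},
\]
which is \eqref{eq:low2}.
\end{proof}

The upper bounds follow from the familiar product tree of polynomial algebra.

\begin{theorem}\label{thm:upper}
Suppose that $v_1,\dots,v_N$, $N\ge2$, have distinct eigenvalues $\lambda_1,\dots,\lambda_N$. For $s\ge2$,
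\begin{equation}\label{eq:up1}
\MV_s\le(s-1)\lceil N^{1/(s-1)}\rceil N.
\end{equation}
If $R\ge2$ is an integer and $s\ge R\lceil\log_RN\rceil+1$, then
\begin{equation}\label{eq:up2}
\MV_s\le N\lceil\log_RN\rceil.
\end{equation}
\end{theorem}

\begin{proof}
If $R^q\ge N$, we can split $\{1,\dots,N\}$ recursively into at most $R$ parts so that singletons are reached after at most $q$ levels. We traverse this tree depth first. At a node $\mathcal I$ we hold a combination $y_{\mathcal I}$ of the $v_i$, $i\in\mathcal I$, with nonzero coefficients, starting from $\sum_iv_i$. For a child $\mathcal I'$ we take
\[
y_{\mathcal I'}=\prod_{i\in\mathcal I\setminus\mathcal I'}(B-\lambda_iI)\,y_{\mathcal I}.
\]

For \eqref{eq:up1}, take $q=s-1$ and $R=\lceil N^{1/q}\rceil$. Keep one vector for each node on the current path, and compute each child separately. This needs at most $s$ vectors and at most $RN$ products per level.

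For \eqref{eq:up2}, take $q=\lceil\log_RN\rceil$. Accumulate all the children of $\mathcal I$ during one pass through the vectors $B^iy_{\mathcal I}$, $0\le i<|\mathcal I|$. This takes at most $N$ products per level. The waiting siblings, the accumulators and the current power amount to at most $(R-1)(q-1)+R+1\le s$ vectors.
\end{proof}

\begin{corollary}\label{cor:trade}
For $N$ eigenvectors with distinct eigenvalues, the following statements hold as $N\to\infty$, uniformly in $B$.
\begin{itemize}
\item[\rm(i)] For fixed $s\ge2$, $\MV_s=\Theta(N^{s/(s-1)})$.
\item[\rm(ii)] For $(\log_2N)^2\le s\le N/2$, $\MV_s=\Theta(N\log N/\log s)$.
\item[\rm(iii)] If $\log s/\log\log N\to\infty$ and $\log s/\log N\to0$, then $\MV_s=(1+o(1))N\log N/\log s$.
\item[\rm(iv)] If $s\ge2$ and $\MV_s\le N(\log N)^c$ for a fixed $c>0$, then $s\ge(1/c-o(1))\log N/\log\log N$. On the other hand, $s=2\lceil\log_2N\rceil+1$ gives $\MV_s\le N\lceil\log_2N\rceil$.
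\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{eq:low2} and \eqref{eq:up1}.

For the upper bounds in (ii) and (iii), use \eqref{eq:up2} with $R=\lfloor(s-1)/\lceil\log_2N\rceil\rfloor$. In case (ii) we have $R\ge\sqrt s/2$ for large $N$, and in case (iii) we have $\log R\sim\log s$.

With $R=2s+2$, bound \eqref{eq:low1} gives $\MV_s\ge\frac N3(\log_RN-2)$. By \eqref{eq:S}, also $\MV_s\ge N-s\ge N/2$. The two bounds imply $\MV_s\ge\frac N7\log_{2s+2}N$, which completes (ii). For the lower bound in (iii), take $R=\lceil s\log s\rceil$ in \eqref{eq:low1}.

In case (iv), \eqref{eq:low2} gives $(2s+2)(1+2(\log N)^c)^{s-1}\ge N$, and we take logarithms. The last assertion is \eqref{eq:up2} with $R=2$.
\end{proof}

\begin{remark}
The lower bounds also apply to methods that use $A$ and $A^T$ separately. Suppose that such a method holds $s$ vectors and delivers, in $T$ MVs, $N$ orthonormal exact right singular vectors with positive singular values. With one more vector and $N$ more MVs it delivers the $2N$ eigenvectors $(v_i^T,\pm u_i^T)^T$ of $\bigl(\begin{smallmatrix}0&A^T\\A&0\end{smallmatrix}\bigr)$. Theorem \ref{thm:lower}, with $s+1$ and $2N$ in place of $s$ and $N$, then bounds $T+N$ from below.
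\end{remark}

\begin{remark}
Exactness cannot simply be dropped from Theorem \ref{thm:lower}. For distinct eigenvalues, start from $\sum_i\varepsilon^iv_i$ and multiply successively by $B-\lambda_1I,\ B-\lambda_2I,\dots$. As $\varepsilon\to0$, the directions of the iterates tend to those of $v_1,v_2,\dots$, with one stored vector and $N-1$ products. This device hides $N$ vectors in the digits of one, and it needs about $N\log(1/\varepsilon)$ digits. A storage bound for approximate vectors is therefore meaningful only together with a bound on the word length, as in Theorem \ref{thm:main}. We have not proved a lower bound in that setting, and we do not claim that \eqref{eq:cost} is optimal.
\end{remark}

\section{Conclusions}\label{sec:end}

We have shown that a polynomial filtering SVDsolver can store far fewer than $n_{sv}$ vectors without paying the price of independent slices. The CJ series of comb step functions allow $J$ slices to share their expensive factors, so that all of them together cost $O(\log(2J))$ times as many MVs as one. Under the local counting condition \eqref{eq:H}, the resulting solver stores $O(p\log(2J))$ vectors. With high probability and logarithmic word length, it delivers all the desired triplets with small residuals and nearly orthonormal vectors.

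For exact eigenvectors with distinct eigenvalues, produced by products and linear combinations, we have determined the order of the least number of products for fixed $s$ and for $(\log_2N)^2\le s\le N/2$, and its leading constant in an intermediate range. Two questions remain open. The first is whether the same lower bounds hold for approximate eigenvectors at logarithmic word length. The second is how large $J$ must be before a comb solver with well-tuned filters is faster than independent slicing in practice.

\end{document}
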